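# A short convergence proof for a hybrid projection-proximal point algorithm under the Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Lei and He for their hybrid projection-proximal point algorithm. The mapping is continuous on a closed convex subset of $\mathbb{R}^n$, the Minty variational inequality has a solution, the proximal parameters are bounded away from zero, and the relative errors are bounded by a constant less than one. We first show that the iterates converge, and then use their limit as a test point in the proximal subproblems. This removes all estimates on the size of the mapping and on the depth of the cuts. One argument covers the exact and inexact algorithms, and it needs neither an upper bound on the proximal parameters nor an absolute bound on the errors.

**Key words.** Variational inequality, Minty condition, Proximal point algorithm, Fejér monotonicity.

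## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:C\to\mathbb{R}^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for a point $\bar x\in C$ with

$$\langle F(\bar x),y-\bar x\rangle\ge 0,\quad\forall y\in C. \tag{1.1}$$

The proximal point algorithm goes back to Martinet [1] and Rockafellar [2]. Solodov and Svaiter [3] combined an inexact proximal step with a projection onto a separating hyperplane. These works concern monotone problems. Ye and He [4] obtained convergence of a double projection method assuming only that the Minty variational inequality is solvable, and Burachik and Díaz Millán [5] treated set-valued mappings. Under a Minty-type assumption at a single solution, the plain proximal point algorithm can fail to converge [6].

Lei and He [7] gave a proximal method that does converge under the Minty assumption. At the iterate $x^k$ it computes an approximate proximal point $y^k$ and stores the half-space $H(y^k)$, called a cut, where

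$$H(y):=\{z\in\mathbb{R}^n:\langle F(y),z-y\rangle\le 0\},\quad y\in C. \tag{1.2}$$

It then projects $x^k$ onto the intersection of $C$ with the farthest stored cut. This selection rule is a form of the remotest-set control used in convex feasibility problems [8].

The proof in [7], the only one known to us, spends most of its effort on showing that $x^k-y^k\to0$. It shows that the distance from $x^k$ to the newest cut tends to zero, bounds $y^k$ by a quadratic inequality, bounds $F(y^k)$, and bounds that distance from below by a multiple of $\|x^k-y^k\|^2$. It then identifies an accumulation point as a solution, and only at the end proves that $\{x^k\}$ converges. The analysis of the related method in [5] has the same order.

We reverse the order. The selection rule alone forces $\{x^k\}$ to converge to a point $\bar x$ lying in every cut. Thus $\bar x$ satisfies the Minty inequality at every $y^k$. Testing the proximal subproblem at $\bar x$ then gives, in the exact case,

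$$\|y^k-\bar x\|\le\|x^k-\bar x\|. \tag{1.3}$$

Hence $y^k\to\bar x$, and none of the estimates listed above is needed. The same one-line inequality shows that the cuts are proper. Together with Brouwer's theorem it also shows that the proximal points exist, which replaces the KKM argument of [7].

The ingredients are known. That accumulation points lie in all the cuts, so that Fejér monotonicity applies to them, is the closing step of [7] and follows the idea of [4]. Proposition 3.1 below is a form of the projection identity [7, Proposition 3.1], attributed there to [9, 10]; we prove it directly. Its use at a Minty solution is standard; see [6, 7, 11]. The truncation in Proposition 3.2 is classical [12, Chapter I], and related existence results are in [6]. Our contribution is to apply the inequality at the limit of the iterates, before that limit is known to be a solution.

Section 2 states the two textbook facts that we use. Section 3 contains the algorithm and the complete proof.

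## 2. Preliminaries

**Definition 2.1.** A point $x^*\in C$ solves the Minty variational inequality $\mathrm{MVI}(F,C)$ if $\langle F(y),y-x^*\rangle\ge0$ for all $y\in C$, that is, if $x^*\in H(y)$ for all $y\in C$.

We write $\Pi_D$ for the metric projection onto $D$. Both of the following lemmas can be found in [13].

**Lemma 2.1.** Let $D\subset\mathbb{R}^n$ be nonempty, closed and convex. Then $\Pi_D$ is continuous, and a point $p\in D$ equals $\Pi_D(w)$ if and only if $\langle w-p,z-p\rangle\le0$ for all $z\in D$.

**Lemma 2.2.** (Brouwer) A continuous mapping of a nonempty compact convex subset of $\mathbb{R}^n$ into itself has a fixed point.

We also use the following implication, obtained by expanding $\|(w-p)-(z-p)\|^2$:

$$\langle w-p,z-p\rangle\le0\quad\Longrightarrow\quad\|p-z\|^2+\|w-p\|^2\le\|w-z\|^2. \tag{2.1}$$

## 3. Main Results

**Proposition 3.1.** Let $D\subset C$ be nonempty, closed and convex, let $w\in\mathbb{R}^n$ and $c>0$, and let $y\in D$ satisfy $y=\Pi_D(w-cF(y))$. Then

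$$\|y-z\|\le\|w-z\|,\quad\forall z\in D\cap H(y). \tag{3.1}$$

*Proof.* Lemma 2.1 and (1.2) give $\langle w-y,z-y\rangle\le c\langle F(y),z-y\rangle\le0$. Now apply (2.1). □

The following is Algorithm 2 of [7], without its additional requirement $\|\varepsilon_k\|\le M$ and with $\gamma_k=0$ allowed.

**Algorithm 1.** (Lei and He)

Step 0. Take $x^0\in C$ and set $k=0$.

Step 1. Choose $c_k>0$ and $\gamma_k\in[0,1)$. Find $y^k\in C$ and $\varepsilon_k\in\mathbb{R}^n$ such that $\|\varepsilon_k\|\le\gamma_k\|x^k-y^k\|$ and

$$\langle y^k+c_kF(y^k)-x^k-\varepsilon_k,\,y-y^k\rangle\ge0,\quad\forall y\in C. \tag{3.2}$$

Stop if $y^k=x^k$.

Step 2. Define

$$h_k(x):=\frac{\langle F(y^k),x-y^k\rangle}{\|F(y^k)\|},\qquad H_k:=H(y^k)=\{x:h_k(x)\le0\}.$$

Let $i_k$ be any index $j\in\{0,\dots,k\}$ maximizing $h_j(x^k)$, and put

$$x^{k+1}=\Pi_{C\cap H_{i_k}}(x^k). \tag{3.3}$$

Increase $k$ by one and go to Step 1.

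**Remark 3.1.** (1) By Lemma 2.1, condition (3.2) says that $y^k=\Pi_C(x^k+\varepsilon_k-c_kF(y^k))$. For $z\in C\cap H(y^k)$, Proposition 3.1 with $w=x^k+\varepsilon_k$ therefore gives

$$\|x^k-y^k\|\le\|x^k-z\|+\|y^k-z\|\le2\|x^k-z\|+\|\varepsilon_k\|.$$

Hence

$$(1-\gamma_k)\|x^k-y^k\|\le2\|x^k-z\|,\quad\forall z\in C\cap H(y^k). \tag{3.4}$$

(2) If $y^k=x^k$, then $\varepsilon_k=0$, and (3.2) shows that $x^k$ solves $\mathrm{VI}(F,C)$.

(3) If $y^k\ne x^k$, then (3.4) fails for $z=x^k$, so $x^k\notin H(y^k)$. In particular $F(y^k)\ne0$, and $h_k$ is defined. Any solution of $\mathrm{MVI}(F,C)$ belongs to $C\cap H_{i_k}$, so (3.3) is defined whenever such a solution exists.

It remains to check that Step 1 can be carried out. It suffices to do so with $\varepsilon_k=0$.

**Proposition 3.2.** Suppose that $\mathrm{MVI}(F,C)$ has a solution $x^*$. For every $w\in\mathbb{R}^n$ and $c>0$ there is $y\in C$ with $y=\Pi_C(w-cF(y))$.

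*Proof.* Take $R>\|w-x^*\|$ and $D:=\{u\in C:\|u-x^*\|\le R\}$. By Lemma 2.2 there is $y\in D$ with $y=\Pi_D(w-cF(y))$. Proposition 3.1 with $z=x^*$ gives $\|y-x^*\|<R$. So for each $u\in C$ we have $y+t(u-y)\in D$ for small $t>0$, and Lemma 2.1 gives $\langle w-cF(y)-y,u-y\rangle\le0$. By Lemma 2.1 again, $y=\Pi_C(w-cF(y))$. □

**Theorem 3.1.** Let $F$ be continuous on the nonempty closed convex set $C\subset\mathbb{R}^n$, and let $\mathrm{MVI}(F,C)$ have a solution $x^*$. Suppose that $\inf_kc_k>0$ and $\sup_k\gamma_k<1$. Then Algorithm 1 is well-defined. For all admissible choices of $y^k$, $\varepsilon_k$ and $i_k$, either it stops at a solution of $\mathrm{VI}(F,C)$, or $\{x^k\}$ and $\{y^k\}$ converge to the same solution of $\mathrm{VI}(F,C)$.

*Proof.* By Remark 3.1 and Proposition 3.2, only an infinite run needs to be considered. The set $S:=C\cap\bigcap_{j\ge0}H_j$ contains $x^*$. By (3.3), Lemma 2.1 and (2.1),

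$$\|x^{k+1}-z\|^2+\|x^k-x^{k+1}\|^2\le\|x^k-z\|^2,\quad\forall z\in S. \tag{3.5}$$

Taking $z=x^*$ shows that $\|x^k-x^{k+1}\|\to0$ and that $\{x^k\}$ is bounded. Let $\bar x\in C$ be an accumulation point. Each $h_j$ is $1$-Lipschitz and $h_{i_k}(x^{k+1})\le0$, so

$$h_j(x^k)\le h_{i_k}(x^k)\le\|x^k-x^{k+1}\|,\quad\forall j\le k. \tag{3.6}$$

Fixing $j$ and passing to the limit along a subsequence converging to $\bar x$, we get $h_j(\bar x)\le0$. Thus $\bar x\in S$. By (3.5), $\|x^k-\bar x\|$ is nonincreasing, and so $x^k\to\bar x$.

Since $\bar x\in S$, we may take $z=\bar x$ in (3.4) for every $k$. As $\sup_k\gamma_k<1$, this gives $x^k-y^k\to0$, whence $y^k\to\bar x$ and $\varepsilon_k\to0$. For each $y\in C$, (3.2) reads

$$\langle F(y^k),y-y^k\rangle\ge\frac1{c_k}\langle x^k-y^k+\varepsilon_k,\,y-y^k\rangle.$$

The right side tends to zero because $\inf_kc_k>0$. By continuity of $F$, we obtain $\langle F(\bar x),y-\bar x\rangle\ge0$. □

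**Remark 3.2.** Theorem 3.1 contains both convergence theorems of [7]. The exact version [7, Theorem 3.1] is the case $c_k\equiv\beta>0$ and $\gamma_k\equiv0$. The inexact version [7, Theorem 3.2] is the case in which, in addition to our assumptions, $\gamma_k>0$, $\sup_kc_k<+\infty$ and $\|\varepsilon_k\|\le M$ for a fixed $M$.

## References

1. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle 4, 154-159 (1970)

2. Rockafellar, R. T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877-898 (1976)

3. Solodov, M. V., Svaiter, B. F.: A hybrid projection-proximal point algorithm. J. Convex Anal. 6, 59-70 (1999)

4. Ye, M. L., He, Y. R.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. 60, 141-150 (2015)

5. Burachik, R. S., Díaz Millán, R.: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. 28, 149-166 (2020)

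6. Brito, J. M. M., Lara, F., Yuan, J.: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)

7. Lei, M., He, Y. R.: A hybrid projection-proximal point algorithm for solving nonmonotone variational inequality problems. Optimization Online, preprint 7602 (2020)

8. Bauschke, H. H., Borwein, J. M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. 38, 367-426 (1996)

9. Solodov, M. V., Svaiter, B. F.: A new projection method for variational inequality problems. SIAM J. Control Optim. 37, 765-776 (1999)

10. Wang, Y. J., Xiu, N. H., Wang, C. Y.: Unified framework of extragradient-type methods for pseudomonotone variational inequalities. J. Optim. Theory Appl. 111, 641-656 (2001)

11. Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691 (2026)

12. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)

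13. Facchinei, F., Pang, J. S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer-Verlag, New York (2003)
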